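# Tight Trade-offs between Phases and Evaluations for the Resource Allocation Problem with Convex Cost Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider allocating $N$ units among $n\le N$ players whose convex costs are available only through evaluations. The evaluations are requested in batches, called phases. For every fixed number $r$ of phases, we determine the number of evaluations needed up to a factor depending only on $r$, for both deterministic and randomized algorithms. When $N=n$, two phases need $\Theta(n\log n/\log\log n)$ evaluations, three need $\Theta(n\log^* n)$, and each further phase descends one level of the inverse Ackermann hierarchy. When $r\ge3$ and $N/n\ge(\ln n)^{r-1}$, randomization saves a factor of exactly $\Theta((\log n)^{1/r})$. With $n$ evaluations per phase, $\Theta(\alpha(n)+\log(N/n))$ phases are necessary and sufficient, where $\alpha$ is the inverse Ackermann function.

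*Key words:* resource allocation; selection from sorted lists; adaptivity; lower bounds; inverse Ackermann function

## 1 Introduction

Let $N\ge n\ge2$ be integers, and let $f_1,\dots,f_n$ be convex functions on $[0,N]$. The resource allocation problem is

$$\min\sum_{i=1}^n f_i(x_i)\quad\text{s.t.}\quad\sum_{i=1}^n x_i=N,\quad x_i\in\mathbb Z_0^+. \tag{1}$$

We write $m=\lfloor N/n\rfloor$, so that $nm\le N<2nm$.

The greedy method for (1) goes back to Gross [8], and Galil and Megiddo [7] gave an $\mathcal O(n\log^2N)$ algorithm. Frederickson and Johnson [6] obtained $\mathcal O(n\log(m+1))$, which is optimal for comparison algorithms; see also Hochbaum [9]. Kaplan et al. [12] refined this to an output-sensitive bound. Shi, Zhang and Qin [14] approached the problem through its number of phases. They gave a two-phase algorithm running in $\mathcal O(\sqrt{Nn}\log n)$ time and a multi-phase algorithm running in $\mathcal O(n\log n\log N)$ time.

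Within a phase of [14], a heap chooses each evaluation after seeing the previous one. If an evaluation is a simulation of a retailer's inventory, or a request sent to that retailer, one would rather issue all evaluations of a phase together. We ask what the best two-phase, three-phase and multi-phase algorithms are under this requirement.

An *evaluation* returns $f_i(y)$ for a chosen player $i$ and integer $y\in[0,N]$. A *phase* is a batch of evaluations chosen using only the answers from earlier phases. Computation between phases is not charged. A randomized algorithm must respect its limits on phases and evaluations in every run, and must return an optimal allocation with probability at least $2/3$ on every instance.

To state the answer, define the Ackermann functions and their inverses by

$$A_1(j)=2^j,\qquad A_{k+1}(0)=1,\qquad A_{k+1}(j+1)=A_k(A_{k+1}(j)),$$

$$\lambda_k(n)=\min\{j:A_k(j)\ge n\},\qquad \alpha(n,\kappa)=\min\{k\ge1:\lambda_k(n)\le\kappa\}\quad(\kappa\ge3).$$

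Thus $\lambda_1(n)=\lceil\log_2n\rceil$ and $\lambda_2(n)=\log^*n$. We put $\alpha(n)=\alpha(n,3)$. For $r\ge3$, let

$$\Phi_2=\frac{\ln n}{\ln\big(1+\sqrt{(\ln n)/m}\big)},\qquad \Phi_r=m^{1/r}+\lambda_{r-1}(n),$$

$$\Psi_r=\min\Big\{(m\ln n)^{1/r}+\ln n,\ \min_{2\le s\le r-1}\big(m^{1/(r-s+1)}+\lambda_s(n)\big)\Big\}.$$

Our contribution is the following set of matching bounds, valid for all $N\ge n\ge2$.

- **Two phases** need $\Theta(n\Phi_2)$ evaluations, with or without randomization. This is $\Theta(\sqrt{Nn\log n})$ when $m\ge\ln n$.
- **A fixed number $r\ge3$ of phases** needs $\Theta(n\Phi_r)$ evaluations with randomization and $\Theta(n\Psi_r)$ without. For $m\ge(\ln n)^{r-1}$ these are $\Theta(nm^{1/r})$ and $\Theta(n(m\log n)^{1/r})$.
- **With $n$ evaluations per phase**, the optimal number of phases is $\Theta(\alpha(n)+\log m)$, with or without randomization. It is attained deterministically with $\mathcal O(n\log(m+1))$ evaluations in total, matching the bound of [6]. We also settle every larger batch size.

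In particular, when $N=\mathcal O(n)$, a linear number of evaluations suffices with $\alpha(n)+1$ phases and requires $\alpha(n)-\mathcal O(1)$ phases. Our algorithms only compare marginal costs, while the lower bounds allow arbitrary computation with the values $f_i(y)$.

The study of comparison problems in rounds began with Valiant [15]. The closest earlier bound is for searching a single sorted list of length $m$, which takes $\Theta(rm^{1/r})$ queries in $r\le\lceil\log_2 m\rceil$ rounds (see Brânzei et al. [3]). Jain [11] studied searching and ranking in many sorted lists on a PRAM. Yang et al. [16] proved a tight $\log^*$ bound on rounds for choosing splitters in parallel sorting. We know of no earlier tight trade-off for (1) in terms of both $n$ and $N$.

We borrow several ideas. Representing a block of marginal costs by its end is the device of [6, 12, 14]. Bracketing a rank by sampling is due to Floyd and Rivest [5], and Huang et al. [10] estimate ranks across many lists by sampling. Ackermann-type recursions are familiar from range queries [1, 17], bounded-depth superconcentrators [4] and sequential unbounded search [2, 13].

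The paper proceeds as follows. Section 2 gives a partition lemma and a naive algorithm. Sections 3 and 4 develop the two-phase and multi-phase algorithms. Section 5 proves the lower bounds, and Section 6 concludes.

In statements about a fixed $r$, implied constants may depend on $r$; otherwise they are absolute. We use the following facts, each proved by a direct induction:

$$A_k(j+1)\ge2A_k(j),\qquad A_{k+1}(j)\ge A_k(j)\ge2^j,\qquad A_{k+1}(j)\ge A_k(j+1)\ \text{ for } j\ge3. \tag{2}$$

## 2 Naive Algorithm

The *entries* of player $i$ are the marginal costs $g_i(y)=f_i(y)-f_i(y-1)$ for $1\le y\le N$. Reading one takes two evaluations. We order all entries by value, breaking ties by $(i,y)$, and call the $N$ smallest *selected*. If $x_i^*$ is the number of selected entries of player $i$, then $x^*$ solves (1) by convexity.

Our algorithms maintain *windows* $(L_i,U_i]$ with $L_i\le x_i^*\le U_i$, starting from $(0,N]$. Their *width* is $W=\sum_i(U_i-L_i)$. The selected entries within the windows are the smallest $N'=N-\sum_iL_i$ of them, so reading all $W$ entries determines $x^*$. To shrink the windows, we cut them into *blocks* $(\ell,u]$ of consecutive entries.

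**Lemma 1.** *Suppose the first and last entries of every block are known.*

*(a) One can compute integers $\ell_i\le u_i$ with $\sum_i\ell_i\le N$ and $x_i^*\le u_i$, such that either $(\ell_i,u_i]$ is a block of player $i$ or $\ell_i=u_i=U_i$.*

*(b) If $w,\delta\ge0$ and every block $(\ell,u]$ satisfies $u-\ell\le w+\delta\ell$, one can compute new windows of width at most $2(nw+\delta N)$.*

*Proof.* (a) Sort the blocks by their last entries, and take the longest prefix of total size at most $N'$. Let $(\ell_i,u_i]$ be the first block of player $i$ not taken, or put $\ell_i=u_i=U_i$ if all are taken. Then $\sum_i\ell_i\le N$. The last entry of an untaken block is at least as large as every entry of the prefix and of the block following the prefix. These number more than $N'$, so that entry is not selected. Hence $x_i^*\le u_i$.

(b) Now sort the blocks by their first entries, and take the shortest prefix of total size at least $N'$. Let $(\ell_i',u_i']$ be the last block of player $i$ taken, or put $\ell_i'=u_i'=L_i$ if none is taken. Then $\sum_iu_i'\ge N$.

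Window entries smaller than the first entry of a taken block lie in earlier blocks, whose total size is less than $N'$. That first entry is therefore selected, so $\ell_i'\le x_i^*$ and $\sum_i\ell_i'\le N$. Since $\sum_i\ell_i\le N\le\sum_iu_i'$, the windows $(\ell_i',u_i]$ have width at most

$$\sum_i(u_i-\ell_i)+\sum_i(u_i'-\ell_i')\le2(nw+\delta N).\qquad\square$$

The naive algorithm uses blocks of equal size. It is wasteful on the initial windows, but it will be the last part of our faster algorithms.

**Proposition 1.** *Let $\kappa,t\ge1$ be integers. Given windows of width $W\le4\kappa^tn$, one can find $x^*$ in $t$ phases of $\mathcal O(\kappa n)$ evaluations each.*

*Proof.* If $t=1$, read all entries of the windows. Otherwise cut each window into blocks of size $2\kappa^{t-1}$, the last possibly shorter. There are at most $2\kappa n+n$ blocks. Lemma 1(b) with $\delta=0$ reduces the width to at most $4\kappa^{t-1}n$, and we continue by induction. $\square$

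## 3 Two-Phase Algorithm

Any player may receive a large share, but few players can do so at once. We can therefore afford blocks that grow with their position. Define

$$\omega(\ell,u)=\ln\frac{m+u}{m+\ell},$$

and call $\Lambda=\sum_i\omega(L_i,U_i)$ the *logarithmic width*. Initially $\Lambda=\mathcal O(n\ln n)$.

**Lemma 2.** *For any $\delta>0$, one phase of $\mathcal O(n+\Lambda/\ln(1+\delta))$ evaluations reduces the width to $\mathcal O(n(1+\delta m))$.*

*Proof.* Cut each window from left to right, giving a block with left endpoint $\ell$ the size $\lceil\delta(m+\ell)\rceil$ and truncating the last block. Each untruncated block has $\omega\ge\ln(1+\delta)$, which bounds the number of blocks. Apply Lemma 1(b) with $w=1+\delta m$. $\square$

**Phase 1.** Apply Lemma 2 to the initial windows with $\delta=\sqrt{(\ln n)/m}$. This costs $\mathcal O(n+n\Phi_2)$ evaluations.

**Phase 2.** Read the remaining $\mathcal O(n+n\sqrt{m\ln n})$ entries.

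Since $\ln(1+\delta)\le\delta$, we have $\Phi_2\ge\sqrt{m\ln n}\ge\sqrt{\ln2}$. This establishes our first upper bound.

**Theorem 1.** *The two-phase algorithm solves (1) deterministically with $\mathcal O(n\Phi_2)$ evaluations.*

## 4 Multi-Phase Algorithm

Suppose $N=n$, and cut each list only at $1,2,4,16,65536,\dots$. This costs $\mathcal O(n\log^*n)$ evaluations. Lemma 1(a) then gives $x_i^*\le2^{\ell_i}$ with $\sum_i\ell_i\le n$. A second phase can cut each list at all powers of two below its upper bound, at total cost $\mathcal O(n)$. This leaves $\mathcal O(n)$ entries for a third phase. We now iterate this idea.

### 4.1 Deterministic Algorithm

Fix $s\ge1$. For $1\le t\le s$, let

$$M_t=2^{t-1}m,\qquad\Gamma_t=\Gamma_{t-1}\cup\{M_tA_{s-t+1}(j):j\ge0\},\qquad\Gamma_0=\emptyset.$$

**Algorithm 1** (Bounding the allocations)

1. Set $U_i\leftarrow N$ for all $i$.
2. For $t=1,\dots,s$:
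   - Cut each window $(0,U_i]$ at the points of $\Gamma_t$.
   - In one phase, read the first and last entries of all blocks, omitting entries already read.
   - Compute $\ell_i,u_i$ by Lemma 1(a), and set $U_i\leftarrow u_i$.

**Lemma 3.** *Algorithm 1 uses $\mathcal O(n\lambda_s(n))$ evaluations in total, with an absolute constant, and ends with width at most $3N$. If $s\ge2$, the logarithmic width after its first $s-1$ phases is at most $(s+2)n$.*

*Proof.* Since $N<2nm$, the first phase makes at most $\lambda_s(2n)\le\lambda_s(n)+1$ cuts per player. Later phases read at most two entries per new cut.

After phase $t$ we have $\sum_i\ell_i\le N$, and no point of $\Gamma_t$ lies strictly between $\ell_i$ and $U_i$. Let $t<s$ and $k=s-t+1$. If $U_i\le M_t$, player $i$ receives no new cut in phase $t+1$. Otherwise $\ell_i\ge M_t$. Taking the largest $j$ with $M_tA_k(j)\le\ell_i$, we get

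$$U_i\le M_tA_k(j+1)=M_tA_{k-1}(A_k(j)). \tag{3}$$

A new cut $M_{t+1}A_{k-1}(j')<U_i$ must then have $j'<A_k(j)\le\ell_i/M_t$. So phase $t+1$ makes at most $N/M_t\le4n/2^t$ new cuts. These bounds sum to at most $4n$.

For $t=s-1$, inequality (3) and the case $U_i\le M_t$ both give $U_i\le M_t2^{\ell_i/M_t}$. Hence $\omega(0,U_i)\le s+\ell_i/m$, and these terms sum to at most $(s+2)n$.

Finally, $\Gamma_s$ contains every $2^jm$ with $j\ge0$. So at the end $U_i\le m+2\ell_i$, and $\sum_iU_i\le3N$. $\square$

**A limit on the batch size.** Allow $p\ge n$ evaluations per phase, and put $\kappa=\lfloor p/n\rfloor+2$. Run Algorithm 1 with $s=\alpha(n,\kappa)$. Then apply Proposition 1 with $t=1+\lceil\log m/\log\kappa\rceil$. Every phase has $\mathcal O(p)$ evaluations and can be split into $\mathcal O(1)$ phases of at most $p$. For $p=n$, the total number of evaluations is $\mathcal O(n\log(m+1))$.

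**A fixed number of phases.** Fix $r\ge3$ and $2\le s\le r-1$, and put $K=\lceil m^{1/(r-s+1)}\rceil$. Run the first $s-1$ phases of Algorithm 1, and then apply Lemma 2 with $\delta=1/K$. The width is now $\mathcal O(nK^{r-s})$, so Proposition 1 finishes in $r-s$ phases. The total cost is $\mathcal O(n(\lambda_s(n)+K))$.

Alternatively, put $K=(m\ln n)^{1/r}+\ln n$ and begin with Lemma 2, using $\delta=(\ln n)/K\le1$. This costs $\mathcal O(nK)$ and leaves width $\mathcal O(nK^{r-1})$. Proposition 1 finishes in $r-1$ phases at cost $\mathcal O(nK)$. Choosing the best option gives part (a) below.

**Theorem 2.** *Problem (1) can be solved deterministically in each of the following ways.*

*(a) With $\mathcal O(n\Psi_r)$ evaluations in $r$ phases, for any fixed $r\ge3$.*

*(b) In $\mathcal O(\alpha(n,\kappa)+\log m/\log\kappa)$ phases of at most $p$ evaluations, where $p\ge n$ and $\kappa=\lfloor p/n\rfloor+2$. For $p=n$, the total number of evaluations is $\mathcal O(n\log(m+1))$.*

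*(c) With $\mathcal O(N)$ evaluations in $\alpha(n)+1$ phases.*

For (c), run Algorithm 1 with $s=\alpha(n)$ and read the remaining entries.

### 4.2 Randomized Algorithm

The deterministic algorithm first bounds the large allocations and only then locates the cutoff between selected and unselected entries. Sampling lets us do both at once. Fix $r\ge3$, and put

$$K=\lfloor m^{1/r}\rfloor,\qquad q=r-2,\qquad M=mK^q.$$

Let $\Pi_0=\{0,N\}$. For $1\le t\le q$, let $\Pi_t$ consist of $N$ and those of the following points that lie in $[0,N]$:

- Type 1: $\lfloor N(j/K^t)^2+mj/K^t\rfloor$ for $0\le j\le K^t$.
- Type 2: $\lfloor mK^t/j\rfloor-m$ for $1\le j\le K^t$.
- Type 3: $MA_{r-t}(j)$ for $j\ge0$.

For each type, the points of level $t$ are among those of level $t+1$. Type 1 will control the sampling variance, and types 2 and 3 will control the logarithmic width.

**Phases $1,\dots,q$.** At the start of phase $t$, the windows have endpoints in $\Pi_{t-1}$. Cut them at $\Pi_t$. In each block, read the first entry, the last entry, and an independent uniformly random entry, called its *sample*.

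A *threshold* $\tau$ is a window entry or $\pm\infty$. Let $c_i(\tau)$ be $L_i$ plus the number of entries at most $\tau$ in the window of player $i$. Then $\rho(\tau)=\sum_ic_i(\tau)$ has the unbiased estimator

$$\hat\rho(\tau)=\sum_iL_i+\sum_{\text{blocks }B}|B|\cdot\mathbf 1[\text{the sample of }B\text{ is at most }\tau].$$

Put $C=270r$ and $\Delta=\lceil CN/K^t\rceil$. Among $-\infty$ and the samples, let $\tau^-$ be the smallest with $\hat\rho\ge N-\Delta$, and let $\tau^+$ be the smallest with $\hat\rho\ge N+\Delta$. Use $+\infty$ if there is none.

Write $c_i^\pm=c_i(\tau^\pm)$. The new $L_i$ is $c_i^-$ rounded down to $\Pi_t$, and the new $U_i$ is $c_i^+$ rounded up to $\Pi_t$. These rounded values can be computed from the last and first entries of the blocks, respectively.

**Lemma 4.** *Suppose $L_i\le x_i^*\le U_i$ for all $i$ at the start of phase $t$. With probability at least $1-1/(3r)$,*

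$$c_i^-\le x_i^*\le c_i^+\ \text{ for all }i,\qquad\sum_ic_i^-\ge N-2\Delta,\qquad\sum_ic_i^+\le N+2\Delta. \tag{4}$$

*Proof.* Fix $\tau$ and put $\varepsilon=K^{-t}$, so that $m\varepsilon\ge1$. With $c=c_i(\tau)$, player $i$ contributes to the variance of $\hat\rho(\tau)$ only through a block $(\ell,u]$ with $\ell<c<u$. The contribution is $(c-\ell)(u-c)$. This block lies between the type 1 points with indices $j$ and $j+1$, for some $j$. Their distance $d$ satisfies

$$d\le N(2j+1)\varepsilon^2+2m\varepsilon.$$

If $j\ge1$, then $c>Nj^2\varepsilon^2$, so $d\le3\varepsilon\sqrt{Nc}+2m\varepsilon$. The contribution is at most $d^2/4\le5\varepsilon^2(Nc+m^2)$. If $j=0$, it is at most $c(N\varepsilon^2+2m\varepsilon-c)\le\varepsilon^2(Nc+m^2)$. Summing over players,

$$\operatorname{Var}\hat\rho(\tau)\le5\varepsilon^2N(\rho(\tau)+N).$$

If $\rho(\tau)\le N+2\Delta$, this is at most $30C\varepsilon^2N^2$. Chebyshev's inequality then gives $|\hat\rho(\tau)-\rho(\tau)|<\Delta$ except with probability at most $30/C=1/(9r)$.

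Apply this to thresholds $\tau_k<+\infty$ with $\rho(\tau_k)=k$, for $k=N-2\Delta$, $N$ and $N+2\Delta$. The middle one exists and satisfies $c_i(\tau_N)=x_i^*$. If an outer one does not exist, the corresponding inequality in (4) is automatic. When the estimates are accurate at these thresholds, monotonicity of $\hat\rho$ gives

$$\tau_{N-2\Delta}<\tau^-\le\tau_N<\tau^+\le\tau_{N+2\Delta},$$

which implies (4). $\square$

With probability at least $2/3$, (4) holds in all $q$ phases. Assume that it does. After phase $t$ we then have

$$\sum_i(c_i^+-c_i^-)=\mathcal O(N/K^t),\qquad\sum_ic_i^+=\mathcal O(N). \tag{5}$$

**The number of evaluations.** Phase 1 uses $\mathcal O(n(K+\lambda_{r-1}(n)))$ evaluations. Consider phase $t+1\le q$. Every point of $\Pi_t$ strictly inside the window of player $i$ lies between $c_i^-$ and $c_i^+$.

Consecutive type 1 points of level $t$ are at least $m/(2K^t)$ apart, and the same holds for type 2. By (5), the windows meet $\mathcal O(n)$ gaps of each of these two types, counting the unbounded gap above the largest type 2 point. Each gap receives fewer than $K$ new points of its type. These types therefore give $\mathcal O(nK)$ cuts.

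If $c_i^+\le M$, player $i$ has no type 3 cut. Otherwise, with $k=r-t$, choose $j$ such that $MA_k(j)<c_i^+\le MA_k(j+1)$. Then $U_i\le MA_{k-1}(A_k(j))$, so the player has at most $A_k(j)\le c_i^+/M$ type 3 cuts. These total $\mathcal O(n)$.

**The logarithmic width after phase $q$.** We claim that consecutive points $\ell<u$ of $\Pi_q$ satisfy

$$\omega(\ell,u)\le9(m+\ell)/M. \tag{6}$$

There are three cases.

- If $u\le M-m$, then $\lfloor M/(j+1)\rfloor\le m+\ell<m+u\le\lfloor M/j\rfloor$ for some $j\ge1$. Using $M\le m^2$, we get $u-\ell\le2M/(j+1)^2+1\le9(m+\ell)^2/M$. Now use $\omega(\ell,u)\le(u-\ell)/(m+\ell)$.
- If $M-m\le\ell<u\le M$, then $\omega(\ell,u)\le1\le(m+\ell)/M$.
- Otherwise $MA_2(j)\le\ell<u\le M2^{A_2(j)}$ for some $j$, and $\omega(\ell,u)\le A_2(j)\le\ell/M$.

Splitting each window at $c_i^-$ and $c_i^+$, and using (5) and (6), we obtain

$$\Lambda\le\sum_i\left(\frac{18(m+c_i^+)}M+\frac{c_i^+-c_i^-}m\right)=\mathcal O(n/K^q).$$

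**Phases $r-1$ and $r$.** Apply Lemma 2 with $\delta=K^{-(r-1)}$. This costs $\mathcal O(nK)$ evaluations. Since $m<(2K)^r$, it leaves width $\mathcal O(nK)$, and the last phase reads the remaining entries.

If a step is undefined or would exceed these evaluation bounds, the algorithm stops with an arbitrary output. This can happen only when (4) fails. We have proved the following.

**Theorem 3.** *For every fixed $r\ge3$, a randomized $r$-phase algorithm solves (1) with $\mathcal O(n\Phi_r)$ evaluations.*

## 5 Lower Bounds

### 5.1 Threshold Instances

We need convex costs whose values reveal as little as possible. For an integer $0\le X\le N$, define

$$F_X(y)=\begin{cases}2^{-y},&y\le X,\\2^{N+y},&y>X.\end{cases}$$

Here and below, functions given on the integers are extended by linear interpolation. The marginal costs of $F_X$ are increasing. The first $X$ are negative, and the rest exceed $2N$. Evaluating $F_X(y)$ reveals only whether $y\le X$.

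A *threshold instance* has $f_i=F_{X_i}$ for $i<n$ and $f_n=0$. If $\sum_{i<n}X_i\le N$, its unique optimum has $x_i=X_i$ for all $i<n$.

Suppose also that $X_i\ge1$. Decreasing $X_i$ by one changes the optimum, but changes only the single value $f_i(X_i)$. In a run that does not request this value, the algorithm errs on at least one of the two instances. Consequently,

$$\text{every algorithm evaluates }f_i(X_i)\text{ with probability at least }1/3. \tag{7}$$

This already shows that a single phase needs $\Theta(nN)$ evaluations.

**Lemma 5.** *Suppose $h$ hidden integers each range freely over $v$ values, and each evaluation reveals at most a comparison of one of them with a known number. If $t$ phases of at most $p$ evaluations identify them all with probability at least $2/3$, then $(1+p/h)^t\ge2v/3$.*

*Proof.* A phase making $p_i$ comparisons with the $i$th integer has at most $\prod_i(1+p_i)\le(1+p/h)^h$ outcomes. Some fixed choice of the random bits succeeds on at least $\frac23v^h$ inputs. Hence $(1+p/h)^{th}\ge\frac23v^h\ge(2v/3)^h$. $\square$

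Taking threshold instances with $0\le X_i\le m$, we see that $r$ phases of at most $p$ evaluations require

$$(1+2p/n)^r\ge\tfrac23(m+1)\ge\tfrac43\sqrt m. \tag{8}$$

For fixed $r$, an algorithm with $Q$ evaluations in total therefore has $Q=\Omega(nm^{1/r})$.

The other lower bounds use nested intervals. Fix an integer $D\ge1$ and a real $0<\delta\le D$. For a real interval $(a,b]$ with $a\ge1$, we say that:

- it *has depth $0$* if $b\ge(1+\delta)a$;
- it *has depth $k+1$* if it contains at least $Da$ pairwise disjoint intervals of depth $k$.

Increasing $b$ preserves each of these properties.

Put $\pi(a)=\lfloor m(a-1)\rfloor$. The *positions* of $(a,b]$ are the integers $y$ with $\pi(a)<y\le\pi(b)$. An evaluation of $F_X$ outside these positions has the same answer for all $X\in[\pi(a),\pi(b)]$. If $\delta m\ge1$, an interval of depth $0$ has at least $\lfloor\delta ma\rfloor\ge\delta ma/2$ positions.

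**Lemma 6.** *The interval $(1,(1+\delta)^D]$ has depth $1$. For $k\ge2$, the interval $(1,A_k(3D+9)]$ has depth $k$.*

*Proof.* For the first statement, cut at the powers of $1+\delta$.

Next we show by induction on $k\ge1$ that $(a,A_k(a^3)]$ has depth $k$ for every integer $a\ge D+9$. For $k=1$, cut at the points $a(1+\delta)^j$ and note that $a(1+\delta)^{Da}\le a^{a^2}\le2^{a^3}$.

For the inductive step, let $z_j=A_{k+1}(a+2j)\ge a\ge10$. Then

$$z_{j+1}=A_k(A_k(z_j))\ge A_k(2^{z_j})\ge A_k(z_j^3),$$

so each $(z_j,z_{j+1}]$ has depth $k$. Since $z_{Da}\le A_{k+1}(a^3)$, the induction is complete.

Taking $a=D+9$ and only the intervals with $0\le j<D$ shows that $(1,A_{k+1}(3D+9)]$ has depth $k+1$. $\square$

### 5.2 Randomized Algorithms

Consider a randomized $r$-phase algorithm with at most $Q$ evaluations, where $r\ge2$, and put $K=\lceil Q/n\rceil$. We first extract from it a strategy for searching a single list, whose cost grows linearly with the hidden value.

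**Lemma 7.** *There is a randomized $r$-phase strategy for evaluating an unknown function $F_x$, $0\le x\le N/2$, with the following properties.*

*(i) For every $x\ge1$, it evaluates the point $x$ with probability at least $1/6$.*

*(ii) For every $x$, its expected number of evaluations $c(x)$ is at most $2K(1+4x/m)$.*

*Proof.* Let $\mu$ be any distribution on $\{0,\dots,\lfloor N/2\rfloor\}$ with mean at most $m/4$. Choose $i<n$ uniformly, give player $i$ the unknown function $F_x$, and draw the other $X_j$ independently from $\mu$. Simulate the algorithm on this threshold instance.

By Markov's inequality, $\sum_{j\ne i}X_j\le N/2$ with probability at least $1/2$. So (7) gives (i). If $x$ is also drawn from $\mu$, the instance is independent of $i$. Hence

$$\sum_x\mu(x)c(x)\le Q/(n-1)\le2K.$$

There are finitely many deterministic strategies, and their mixtures satisfying (i) form a nonempty compact convex set. Given any probability vector $\nu$ on the values of $x$, put mass $\nu(x)/(1+4x/m)$ at each $x$ and add the remaining mass at $0$. The resulting distribution has mean at most $m/4$. Thus some strategy satisfying (i) has

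$$\sum_x\nu(x)\frac{c(x)}{1+4x/m}\le2K.$$

By the minimax theorem, one strategy satisfies (i) and this inequality for all $\nu$ simultaneously. That is (ii). $\square$

**Proposition 2.** *If $D=112rK$ and $D/m\le\delta\le D$, then $(1,n/2]$ does not have depth $r-1$.*

*Proof.* Suppose that it does, and take the strategy of Lemma 7. Starting from $I_0=(1,n/2]$, we choose nested intervals $I_t=(a_t,b_t]$ of depth $r-1-t$ for $t\le r-1$. Let $P_t$ be the set of positions of $I_t$. All these positions are at most $N/2$.

On input $\pi(a_{t-1})$, the strategy makes at most $8Ka_{t-1}$ evaluations in expectation. Among the at least $Da_{t-1}$ disjoint candidates for $I_t$, choose one whose positions this run touches with probability at most $8K/D\le1/(7r)$.

The last interval $I_{r-1}$ has at least $Da_{r-1}/2$ positions. Choose one of them, $x$, that the run on $\pi(a_{r-1})$ evaluates with probability at most $16K/D=1/(7r)$. Put $P_r=\{x\}$.

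With probability at least $6/7$ over the random bits, the run on $\pi(a_{t-1})$ avoids $P_t$ for every $t=1,\dots,r$. Fix such bits. We claim that, for $t\le r-1$, the runs on all inputs in $[\pi(a_t),\pi(b_t)]$ coincide and avoid $P_t$ during the first $t$ phases.

This is trivial for $t=0$. If it holds for $t-1$, these runs request in phase $t$ the same points as the run on $\pi(a_{t-1})$. Those points avoid $P_t$, so they receive the same answers on all inputs in $[\pi(a_t),\pi(b_t)]$. Earlier requests avoid $P_{t-1}\supseteq P_t$. This proves the claim.

The run on $x$ therefore avoids $x$ in its first $r-1$ phases. Its last phase requests the same points as the run on $\pi(a_{r-1})$, so it avoids $x$ as well. The strategy thus evaluates $x$ with probability at most $1/7$, contradicting (i). $\square$

**Two phases.** Take $r=2$ and $\delta=D/m$. By (8), $Q=\Omega(n\sqrt m)$. This settles $n<4$ and also gives $D=\mathcal O(Q/n)$. For $n\ge4$, Lemma 6 and Proposition 2 give

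$$D\ln(1+D/m)>\ln(n/2)\ge\tfrac12\ln n.$$

If $m\ge\ln n$, then $D^2\ge\frac12m\ln n=\Omega(\Phi_2^2)$. If $m<\ln n$ and $D\ge\ln n$, then $D\ge\Phi_2\ln2$. If both $m$ and $D$ are below $\ln n$, then $\ln(1+D/m)\le2\ln(1+\sqrt{(\ln n)/m})$, so $D\ge\Phi_2/4$. In every case $Q=\Omega(n\Phi_2)$.

**Three or more phases.** Take $\delta=D$. Lemma 6 and Proposition 2 give $n/2<A_{r-1}(3D+9)$. Hence, for every $r\ge3$,

$$\lambda_{r-1}(n)\le3D+10\le346\,rK. \tag{9}$$

For fixed $r$, (8) and (9) give $Q=\Omega(n\Phi_r)$.

**A limit on the batch size.** Suppose each phase has at most $p\ge n$ evaluations, and let $\kappa=\lfloor p/n\rfloor+2$. By (8), the number of phases is $\Omega(\log m/\log\kappa)$.

Add at most two empty phases so that $r\ge3$. Since $K\le r\kappa$, (9) gives $\lambda_{r-1}(n)\le346r^2\kappa\le2^{r+\kappa+9}$. By (2),

$$A_{r+11}(\kappa)\ge A_r(\kappa+11)=A_{r-1}(A_r(\kappa+10))\ge A_{r-1}(2^{r+\kappa+9})\ge n.$$

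The original algorithm therefore has at least $\max\{1,\alpha(n,\kappa)-13\}$ phases. Also $\alpha(n,\kappa)\ge\alpha(n)-\kappa+3$ by (2). Together with Theorems 1–3, this proves the following.

**Theorem 4.** *Let $N\ge n\ge2$.*

*(a) The optimal number of evaluations in two phases is $\Theta(n\Phi_2)$, for deterministic and for randomized algorithms.*

*(b) For fixed $r\ge3$, the optimal number of evaluations of a randomized $r$-phase algorithm is $\Theta(n\Phi_r)$.*

*(c) With at most $p\ge n$ evaluations per phase and $\kappa=\lfloor p/n\rfloor+2$, the optimal number of phases is $\Theta(\alpha(n,\kappa)+\log m/\log\kappa)$, for deterministic and for randomized algorithms.*

*(d) Every algorithm with $\mathcal O(n)$ evaluations, randomized or not, needs $\alpha(n)-\mathcal O(1)$ phases.*

### 5.3 Deterministic Algorithms

Against a deterministic algorithm, one group of players can conceal its total allocation for several phases. Meanwhile the algorithm cannot tell where to search the lists of the other players.

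Fix $r\ge3$. Consider a deterministic $r$-phase algorithm with at most $Q$ evaluations, and put $K=\lceil Q/n\rceil$ and $D=2^{r+3}K$.

**Proposition 3.** *Let $1\le s\le r-2$ and $0<\delta\le1$. If $(1,n/(4r)]$ has depth $s$, then $\delta m=\mathcal O(K^{r-s})$.*

*Proof.* We may assume $\delta m\ge1$, and the hypothesis implies $n>4r$. Form $h=\lfloor n/4\rfloor\ge n/8$ pairs of *light* players. The other players, at least $n/2$ of them, are *heavy* and will have costs of the form $F_X$. During the first $s+1$ phases, we answer every evaluation of a light player at $y$ with $y^2$.

*Step 1: concealing the heavy total.* After phase $t\le s$, we maintain an interval $I_t=(a_t,b_t]$ of depth $s-t$ and a set $H_t$ of $\lceil n/(2^{t+3}a_t)\rceil$ heavy players. No member of $H_t$ has been evaluated at a position of $I_t$, and each may still have any $X\in[\pi(a_t),\pi(b_t)]$. All other heavy players have fixed values of $X$. Initially $I_0=(1,n/(4r)]$, and heavy players outside $H_0$ have $X=0$.

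Given the requests of phase $t$, choose $I_t\subseteq I_{t-1}$ of depth $s-t$ whose positions receive at most

$$\frac{Kn}{Da_{t-1}}\le\frac n{2^{t+3}a_{t-1}}$$

of them. At least $n/(2^{t+3}a_{t-1})\ge n/(2^{t+3}a_t)$ members of $H_{t-1}$ are not evaluated there, so we can choose $H_t$ among them. Fix $X=\pi(a_{t-1})$ for the members of $H_{t-1}\setminus H_t$, and answer accordingly.

After phase $s$, the least total $T$ of the heavy values still allowed satisfies

$$T\le\sum_{t=0}^s|H_t|ma_t\le\sum_{t=0}^s\left(\frac{nm}{2^{t+3}}+\frac{nm}{4r}\right)\le\frac N2.$$

The players of $H_s$ can raise this total by any integer up to $|H_s|\delta ma_s/2$. That bound is at least $E:=\delta nm/2^{r+4}$. So any integer in

$$J=[N-T-E,\ N-T]\subseteq[0,N]$$

can still be left over for the light players.

*Step 2: choosing the cutoff.* Let $w=\lfloor E/(36Kn)\rfloor$. If $w=0$, then $\delta m=\mathcal O(K)$ and we are done. Otherwise consider the cells $[a,a+4w]$, where $a$ is a multiple of $4w$ and both $2ha$ and $2h(a+4w)$ lie in $J$. There are at least $E/(8hw)-2\ge16K$ such cells.

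After seeing the requests of phase $s+1$, choose a cell whose interior contains at most $n/16\le h/2$ of the points requested in phases $1,\dots,s+1$. At least $h/2\ge n/16$ pairs have no request in this interior. Call them *free*.

Put $\theta=2a+4w$, so that $0<\theta\le N$. For an integer $2w<Z<4w$, let $G_Z(y)=y^2$ outside the cell. For $0\le z\le4w$, let

$$G_Z(a+z)=a^2+\theta z-1+\begin{cases}2^{-z},&z\le Z,\\2^{z-4w},&z>Z.\end{cases}$$

This agrees with $y^2$ at both ends of the cell. The marginal costs within the cell are:

- $\theta-2^{-z}$ for $1\le z\le Z$;
- $\theta+2^{Z+1-4w}-2^{-Z}$, which exceeds $\theta$, for $z=Z+1$;
- $\theta+2^{z-1-4w}$ for $Z+2\le z\le4w$.

They increase and lie in $(\theta-1,\theta+1)$. The adjacent marginal costs outside the cell are $2a-1$ and $2a+8w+1$. Thus $G_Z$ is convex, exactly $a+Z$ of its entries are below $\theta$, and none equals $\theta$.

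Give each free pair the costs $G_Z$ and $G_{6w-Z}$, with its own hidden $Z$. The other light players keep the cost $y^2$, which has $a+2w$ entries below $\theta$ and none equal to it. The total number of light entries below $\theta$ does not depend on the hidden values. It lies between $2h(a+2w)$ and $2h(a+3w)$, and hence in $J$.

A heavy player with cost $F_X$ has exactly $X$ entries below $\theta$ and none equal to it. By Step 1, we can fix the heavy players so that exactly $N$ entries in all are below $\theta$. We then answer phase $s+1$.

*Step 3: counting.* All choices of the hidden values are consistent with the answers so far. Each gives a unique optimum, from which the hidden values can be read. A further evaluation reveals at most a comparison of one hidden value with a known number. Lemma 5, applied to the remaining $r-s-1$ phases, gives

$$(1+16K)^{r-s-1}\ge\tfrac23(2w-1).$$

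Since $\delta m=\mathcal O(Kw)$, the proposition follows. $\square$

We now show that $\Psi_r=\mathcal O(K)$. By (8), $K=\mathcal O(Q/n)$ and $m^{1/r}=\mathcal O(K)$. This settles $n<(4r)^2$, so assume $n\ge(4r)^2$.

Let $s$ be the least index in $\{2,\dots,r-2\}$ with $A_s(3D+9)>n/(4r)$, or let $s=r-1$ if there is none. Then $\lambda_s(n)=\mathcal O(K)$, by (2) in the first case and by (9) in the second.

**Case $s\ge3$.** By minimality and Lemma 6, the interval $(1,n/(4r)]$ has depth $s-1$ with $\delta=1$. Proposition 3 gives $m^{1/(r-s+1)}=\mathcal O(K)$. So the term of $\Psi_r$ with index $s$ is $\mathcal O(K)$.

**Case $s=2$.** Take $\delta=\min\{1,\ln(n/(4r))/D\}$. Then $(1+\delta)^D\le n/(4r)$, so Proposition 3 applies with depth $1$. It gives

$$\min\{m^{1/(r-1)},\ (m\ln n)^{1/r}\}=\mathcal O(K).$$

If $m\le(\ln n)^{r-1}$, this minimum is $m^{1/(r-1)}$, and the term of $\Psi_r$ with index $2$ is $\mathcal O(K)$. Otherwise the minimum is $(m\ln n)^{1/r}$, which is at least $\ln n$, and the first term of $\Psi_r$ is $\mathcal O(K)$.

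Together with Theorem 2(a), this yields the last result.

**Theorem 5.** *For every fixed $r\ge3$ and all $N\ge n\ge2$, the optimal number of evaluations of a deterministic $r$-phase algorithm for (1) is $\Theta(n\Psi_r)$.*

## 6 Conclusion

We have determined the evaluation complexity of convex resource allocation with $N\ge n$ for every fixed number of phases, and the optimal number of phases for every batch size of at least $n$. The inverse Ackermann term comes from not knowing which players receive large shares. Randomization cannot remove this term, but it allows the cutoff to be estimated while those players are being found.

Our bounds count evaluations of arbitrary convex functions. They do not bound the computation between phases, and the lower bounds use costs with exponentially growing marginals. It would be interesting to know how the trade-off changes when the curvature of the costs is bounded above and below.
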